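# Optimal Smoothness of Transforms Generating a Density from Uniform Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth a map can be made if it is to turn $m$ independent uniform random numbers into a vector with a prescribed density on the $k$-dimensional cube. For the class of positive $C^\beta$ densities and $m\ge k$, the critical Hölder exponent is $\max\{\beta+1,m/k\}$. For the class of $L^p$ densities bounded away from zero, it is $mp/(k(m+p-1))$. In particular, $rk+1$ random numbers give a $C^r$ transform for every density bounded above and away from zero. For integers $r\ge2$, no smaller number suffices, even for continuous densities. The obstruction is a Sard theorem in phase space, with the sharp exponent $m/k$.

**Keywords:** Inverse transform, stratified sampling, prescribed Jacobian, Sard theorem.

**AMS classification:** 65C10, 58K05, 90C15

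## 1. Introduction

Stratified and quasi-Monte Carlo designs live on the unit cube. Before they can be applied to a stochastic program, its random input has to be written as $T(U)$ with $U$ uniform, and the error then depends on the regularity of $T$ (see e.g. [2]). Šmíd [19] combines unit stratified sampling (USS) with the multi-dimensional inverse transform (see also [16]). He states that the rate of the uniform case persists for every density bounded away from zero on a compact support. However, this transform may be as rough as the density, and the variance bound behind the statement then fails (Remark 5). We therefore ask how regular $T$ can be if it is chosen freely and may use any number $m$ of uniform variables to produce a $k$-dimensional vector.

Most earlier work concerns $m=k$. Dacorogna and Moser [4] showed that a positive $C^\beta$ density on a smooth domain is the Jacobian of a $C^{\beta+1}$ diffeomorphism when $\beta$ is not an integer. For continuous densities there are Hölder solutions [15] but, when $k\ge2$, in general no bi-Lipschitz ones [3, 14]; see [6, 21] for non-injective maps. For $m<k$, space-filling curves are used [1, 8, 10]. We know of no published result giving the optimal smoothness for general $m$.

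We solve this problem on the cube. For positive $C^\beta$ densities and $m\ge k$, the supremum of the exponents that can be guaranteed is
$$\max\{\beta+1,\ m/k\}.$$
Thus additional random numbers do not raise the exponent until $m$ exceeds $(\beta+1)k$. Beyond that point, the smoothness of the density is irrelevant. Every $k$ further numbers buy one derivative, even if the density is merely measurable and bounded above and away from zero. We also find the critical exponent for $L^p$ densities bounded away from zero.

Our construction maps a Cantor set of nearly full measure onto the whole cube, as in the singular maps of Whitney [22] and Kaufman [12]. The difficulty lies in the gaps of this set, where a smooth map may fold and pile up mass. We spread this mass by a random series, using martingales in the manner of Shmerkin and Suomala [18]; the threshold $m>sk$ for smoothness $s$ is familiar from local times of Gaussian fields [7]. A fixed point argument then makes the law exact. For the converse, we combine Yomdin's polynomial approach to Sard's theorem [23] with a symplectic volume estimate.

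## 2. Generators: one-dimensional input

Write $I^m=[0,1]^m$. The symbol $|\cdot|$ denotes both the Euclidean norm and Lebesgue measure, and $T_\#E$ is the image under $T$ of Lebesgue measure on $E$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

For an integer $s\ge0$, $C^s$ has its classical meaning. Otherwise it consists of the $C^{\lfloor s\rfloor}$ maps whose highest derivatives are Hölder with exponent $s-\lfloor s\rfloor$.

A *generator* of a probability density $\rho$ on $I^k$ is a map $T:I^m\to I^k$ such that $T_\#I^m$ has density $\rho$. We consider two classes:

- $\mathcal C^\beta_+$, $\beta\ge0$: the strictly positive densities in $C^\beta(I^k)$;
- $\mathcal L^p_+$, $1\le p\le\infty$: the densities in $L^p(I^k)$ with a positive essential infimum.

For a class $\mathcal F$, let $s_m(\mathcal F)$ be the supremum of those $s$ for which every member of $\mathcal F$ has a generator in $C^s(I^m)$.

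Let $H:[0,1]\to I^k$ be the Hilbert curve (see [10]; for $k=1$, the identity). For each $j$, it gives a one-to-one correspondence between the dyadic intervals of length $2^{-jk}$ and the dyadic cubes of side $2^{-j}$, and it maps each interval onto its cube preserving measure. It is Hölder with exponent $1/k$. The following way of sampling is known (cf. [8]).

**Proposition 1.** *Let $\rho\in\mathcal L^1_+$ and $F(z)=\int_0^z\rho\circ H$. Then $H\circ F^{-1}$ is a generator of $\rho$, Hölder with exponent $1/k$.*

*Proof.* The map $F^{-1}$ is Lipschitz and generates the density $\rho\circ H$, which $H$ carries to $\rho$. □

**Remark 2.** If $m<k$, no density has a $C^s$ generator with $s>m/k$. Indeed, we may assume $s<1$. A grid of mesh $w$ then shows that $|T(I^m)|\le Cw^{sk-m}\to0$.

## 3. Multidimensional input

**Theorem 3 (optimal smoothness).** *For all $k,m\ge1$, $\beta\ge0$ and $1\le p\le\infty$,*
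$$s_m(\mathcal C^\beta_+)=\begin{cases}\max\{\beta+1,\ m/k\}&\text{if } m\ge k,\\ m/k&\text{if } m<k,\end{cases}\qquad s_m(\mathcal L^p_+)=\frac{mp}{k(m+p-1)},$$
*where the last expression means $m/k$ if $p=\infty$.*

For integer smoothness, the proof also settles the borderline $m=rk$.

**Corollary 4.** *Let $r\ge2$ be an integer. Let $\mathcal F$ be either $\mathcal L^\infty_+$ or $\mathcal C^\beta_+$ with $0\le\beta<r-1$. Every member of $\mathcal F$ has a generator in $C^r(I^m)$ if and only if $m\ge rk+1$.*

Generators are constructed in Sections 3.1 and 3.2. The obstructions follow in Sections 3.3 and 3.4.

### 3.1. Inverse transform

The inverse transform $\boldsymbol t_\rho$ of [19, Proposition 6] inverts the triangular map formed by the successive conditional distribution functions. If $\rho\in\mathcal C^s_+$ with $s\ge1$, this triangular map is a $C^s$ diffeomorphism of the cube, so $\boldsymbol t_\rho\in C^s$. In general, no derivative is gained.

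**Remark 5.** Let $k=2$ and
$$\rho(y)=1+(2y_2-1)\phi(y_1),\qquad \phi(z)=\tfrac14\sum_{j\ge1}j^{-2}\cos(2\pi2^jz).$$
The assumptions of [19, Proposition 10] hold with $a=0$. That result would give the variance $O(n^{-2})$ for the USS estimate of the mean of the second coordinate.

However, the second component of $\boldsymbol t_\rho(u)$ has conditional mean $1/2+\phi(u_1)/6$ given $u_1$. For $n=4^j$, the function $\cos(2\pi2^ju_1)$ has mean zero on every stratum. Testing against it shows that the variance is at least $cn^{-1}j^{-4}$. The gap is in inequality (13) of [19], where the centring depends on the preceding coordinates.

To gain one derivative, we adapt the argument of [4] to the cube.

**Proposition 6.** *If $\beta>0$, every $\rho\in\mathcal C^\beta_+$ has a generator in $C^s(I^k)$ for each $s<\beta+1$.*

*Proof.* For a non-integer $\gamma>0$, let $E^\gamma$ consist of the $C^\gamma$ functions on $I^k$ with mean zero. Let $F^{\gamma+1}$ consist of the $C^{\gamma+1}$ vector fields $v$ with $v_i=0$ on the faces $x_i\in\{0,1\}$.

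We show by induction on $k$, for all such $\gamma$, that $\operatorname{div}:F^{\gamma+1}\to E^\gamma$ is onto. For $k=1$, integrate. For $k>1$, extend $f\in E^\gamma$ to a compactly supported $C^\gamma$ function. The gradient $v$ of its Newtonian potential is in $C^{\gamma+1}$ and has divergence $f$.

Subtract the field $(l_i(x_i))_i$, where $l_i$ is affine and $l_i(0),l_i(1)$ are the means of $v_i$ on the faces $x_i=0$ and $x_i=1$. Its divergence is $\int f=0$. All normal traces of $v$ now have mean zero. By induction, $v_1(0,\cdot)=\operatorname{div}G$ with $G\in F^{\gamma+2}$ on $I^{k-1}$. Subtracting the divergence-free field $((1-x_1)\operatorname{div}G,\,G)$ removes this trace and leaves the others unchanged. Treating all the faces in this way completes the induction.

For small $v\in F^{\gamma+1}$, the map $\Phi=\mathrm{id}+v$ is a diffeomorphism of $I^k$. Indeed, it is injective, each $\Phi_i$ increases from $0$ to $1$ in $x_i$, and it is onto by the Poincaré–Miranda theorem. Hence $v\mapsto\det D\Phi-1$ maps a neighbourhood of zero smoothly into $E^\gamma$. Its derivative at zero is $\operatorname{div}$, which is onto. By Graves' theorem [9], its image contains a neighbourhood of zero.

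Take $\gamma<\beta$. By mollification, there is a smooth $\rho_1>0$ such that $\rho/\rho_1$ has integral one and is as close to $1$ in $C^\gamma$ as we wish. Choose $\Phi$ with $\det D\Phi=\rho/\rho_1$. It carries $\rho$ to the density $\rho_2=\rho_1\circ\Phi^{-1}\in\mathcal C^{\gamma+1}_+$. Thus $\Phi^{-1}\circ\boldsymbol t_{\rho_2}$ is a $C^{\gamma+1}$ generator of $\rho$. □

### 3.2. Smooth generators of rough densities

**Proposition 7.** *Let $m\ge2$ and $1<p\le\infty$. Let $s>1/k$ be a non-integer, put $b=1/(ks)$, and assume that*
$$\Delta:=b+(1-1/m)(1-1/p)-1>0.\tag{1}$$
*Then every $\rho\in\mathcal L^p_+$ has a generator in $C^s(I^m)$.*

Condition (1) says that $s<mp/(k(m+p-1))$. Under the assumptions, $1/m<b<1$. Two lemmas are needed. The first provides the Cantor set.

**Lemma 8.** *Let $1/m<b<1$. Let $\tau$ be a measure on $[0,1]$ of mass $2$ with $0<\tau(J)\le A|J|$ for all non-degenerate intervals $J$. For $0<\varepsilon\le\varepsilon_0$, there are a compact $K\subset I^m$ and a continuous surjection $t:K\to[0,1]$ such that $t_\#K$ has constant density $1-\varepsilon$ and:*

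*(i) if $x,x'\in K$ and $J$ has endpoints $t(x),t(x')$, then $\varepsilon\tau(J)^b\le C|x-x'|$;*

*(ii) $\operatorname{dist}(x,K)\le C\varepsilon$ for all $x\in I^m$;*

*(iii) if $J$ is an interval, $v>0$ and $\tau(J)\le v$, then*
$$\big|\{x\in I^m\setminus K:\operatorname{dist}(x,t^{-1}J)\le\varepsilon v^b\}\big|\le C\varepsilon v^b(|J|+v)^{1-1/m}.$$

*The constants $\varepsilon_0$ and $C$ depend only on $m,b,A$.*

*Proof (Lemma 8).* For closed dyadic intervals $J\subset[0,1]$, put
$$g_J=\kappa_0|J|^{1-1/m}\tau(J)^b,\qquad G_J=\sum_{J'\subseteq J}g_{J'},\qquad V_J=(1-\varepsilon)|J|+G_J.$$
By Hölder's inequality, the intervals $i$ generations below $J$ contribute at most $2^{-i(b-1/m)}g_J$ to $G_J$. Hence $G_J\le Cg_J$. Choose $\kappa_0\asymp\varepsilon$ so that $G_{[0,1]}=\varepsilon$. Then $V_{[0,1]}=1$ and $V_J=(1+O(\varepsilon))|J|$. For the halves $J_0,J_1$ of $J$, we have $V_J=V_{J_0}+g_J+V_{J_1}$, and $V_{J_i}\ge V_J/3$ if $\varepsilon$ is small.

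Start with $B_{[0,1]}=I^m$. Cut $B_J$, perpendicularly to a longest edge, into a closed box $B_{J_0}$, a middle slab and a closed box $B_{J_1}$, with volumes $V_{J_0},g_J,V_{J_1}$. By induction, the ratio of any two edges of $B_J$ is at most $3$. So the edges are $\asymp|J|^{1/m}$, and the slab has width $w_J\asymp\varepsilon\tau(J)^b$.

Let $K=\bigcap_i\bigcup_{|J|=2^{-i}}B_J$, and let $t(x)$ be the common point of all $J$ with $x\in B_J$. Then $t$ is continuous, onto and at most two-to-one. Since $|K\cap B_J|=V_J-G_J=(1-\varepsilon)|J|$, it has the stated law.

Two distinct points of $K$ are separated by the slab of the last box containing both, which gives (i). Every point of $B_J$ is within $w_J$ of $B_{J_0}\cup B_{J_1}$, and $w_J\le C\varepsilon|J|^b$. Summing over generations gives (ii).

Assertion (iii) is trivial for $v\ge1$, because $|I^m\setminus K|=\varepsilon$. For $v<1$, let $J^*$ be the union of the dyadic intervals with length in $(v/2,v]$ that meet $J$. Then $\tau(J^*)\le Cv$ and $|J^*|\le|J|+2v$. The maximal dyadic intervals $J'\subset J^*$ have lengths above $v/2$, at most two of them have the same length, and their boxes cover $t^{-1}J$.

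As $\varepsilon v^b\le C|J'|^{1/m}$, the points outside $K$ within distance $\varepsilon v^b$ of $B_{J'}$ have measure at most
$$C\varepsilon v^b|J'|^{1-1/m}+G_{J'}\le C\varepsilon v^b|J'|^{1-1/m}.$$
Summing the geometric series proves (iii). □

The second lemma spreads the mass of the gaps. Fix a smooth $\psi:\mathbb R^m\to[0,1]$, equal to $1$ on $I^m$ and supported in $(-1,2)^m$. For vectors $\zeta_{i,z}$ in the unit ball of $\mathbb R^k$ and $i,j\ge0$, put
$$W_i(x)=2^{-is}\sum_{z\in\mathbb Z^m}\zeta_{i,z}\,\psi(2^ix-z),\qquad W^j=\sum_{i\ge j}W_i.$$
Whatever the coefficients,
$$|\partial^\alpha W_i|\le C_\alpha2^{i(|\alpha|-s)}.\tag{2}$$

**Lemma 9.** *Let $0<s<m/k$. There is an integer $N$ such that, for any $A,\eta>0$, the coefficients $\zeta_{i,z}$ and a constant $C$ can be chosen with the following property. If $R$ is a dyadic cube of side $2^{-j}\le1$ and $a:R\to\mathbb R^k$ is smooth with*
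$$|\partial^\alpha a|\le A2^{j(|\alpha|-s)},\qquad1\le|\alpha|\le N,\tag{3}$$
*then $(a+W^j)_\#R$ has a density bounded by $C2^{j(sk+\eta)}|R|$.*

*Proof (Lemma 9).* (i) *A martingale.* Let $\zeta_{i,z}$ depend only on $i$ and on $z$ modulo $2^i$. Subject to this, let the coefficients be independent, with a common smooth density supported in the unit ball. By periodicity, it suffices to consider $R\subset I^m$.

For each $x$, some coefficient enters $W^i(x)$ with a factor at least $2^{-is}$. Hence $W^i(x)$ has a density $q_{i,x}$ bounded by $C2^{isk}$, with Lipschitz constant at most $C2^{is(k+1)}$. Fix $R$ and define
$$Y_n(a)=\frac{2^{-jsk}}{|R|}\int_Rq_{j+n,x}\Big(-a(x)-\sum_{i=j}^{j+n-1}W_i(x)\Big)\,dx.$$
For fixed $a$, this is a non-negative martingale in $n$, and
$$Y_n(a)\le C2^{nsk},\qquad|Y_n(a)-Y_n(a')|\le C2^{ns(k+1)}\,2^{js}\|a-a'\|_\infty.\tag{4}$$

The function $y\mapsto2^{jsk}|R|\,Y_n(a-y)$ is the density of $(a+W^j)_\#R$ averaged over the coefficients of levels $i\ge j+n$. By (2), these averages converge weakly to $(a+W^j)_\#R$.

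Let $\mathcal A$ consist of the maps satisfying (3) and $|a|\le A'2^{-js}$. If the constant $A'$ is large and $a$ satisfies (3), then $Y_n(a-y)=0$ unless $a-y\in\mathcal A$. It therefore suffices to find coefficients such that, for every $R$,
$$\sup_n\sup_{a\in\mathcal A}Y_n(a)\le C2^{j\eta}.\tag{5}$$

(ii) *Concentration.* Put $\sigma=m-sk>0$. Let $n\ge2$ and condition on the levels below $j+n$. Divide $R$ into $2^{nm}$ dyadic cubes. Each contributes a term in $[0,C2^{-n\sigma}]$ to $Y_{n+1}(a)$.

Group the cubes into $4^m$ classes by their positions modulo $4$. Within a class, the terms depend on disjoint sets of coefficients, so they are independent. Their variances sum to at most $C2^{-n\sigma}Y_n(a)$. Applying Bernstein's inequality to each class, with the deviation $4^{-m}n^{-2}(1+Y_n(a))$, we obtain
$$\mathbb P\big[1+Y_{n+1}(a)>(1+n^{-2})(1+Y_n(a))\big]\le4^m\exp(-cn^{-4}2^{n\sigma}).\tag{6}$$

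(iii) *Uniformity in $a$.* After rescaling $R$ to $I^m$, the set $2^{js}\mathcal A$ is bounded in $C^N$. By [13], it has a $\delta$-net in the uniform norm with at most $\exp(C\delta^{-m/N})$ elements. Take $\delta=2^{-n(sk+s+1)}$ and $N\ge2m(sk+s+1)/\sigma$. The net then has at most $\exp(C2^{n\sigma/2})$ elements. By (4), passing to the net changes $Y_n$ and $Y_{n+1}$ by at most $C2^{-n}$.

It follows from (6) that, for $n\ge n_0$,
$$1+Y_{n+1}(a)\le(1+Cn^{-2})(1+Y_n(a))\quad\text{for all }a\in\mathcal A\tag{7}$$
outside an event of probability at most $\exp(-2^{n\sigma/2})$. Here $n_0$ does not depend on $R$.

Put $n_j=n_0+\lceil\eta j/(sk)\rceil$. If $n_0$ is large, then
$$\sum_{j\ge0}2^{jm}\sum_{n\ge n_j}\exp(-2^{n\sigma/2})<1.$$
So, for some choice of coefficients, (7) holds for all $R$ and all $n\ge n_j$. Using (4) up to $n_j$ and (7) afterwards gives (5). □

*Proof (Proposition 7).* Let $\rho_0$ be the essential infimum of $\rho$. The small number $\varepsilon\le\rho_0/4$ will be fixed at the end. All constants are independent of $\varepsilon$ and of the function $u$ below.

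(i) *A family of curves.* Let
$$\mathcal U=\Big\{u\in L^\infty(I^k):0\le u\le\rho_0/4,\ \int u=\varepsilon\Big\}.$$
Its members are the candidates for the density produced by the gaps. Extend $H$ to $[0,2]$ by $H(2-z)=H(z)$, and set
$$\omega_u=(\rho-\rho_0/2)\circ H\ \text{ on }[0,1],\qquad\omega_u=(\rho_0/2-u)\circ H\ \text{ on }(1,2].$$
Let $Q_u:[0,1]\to[0,2]$ be the quantile function of the probability density $\omega_u/(1-\varepsilon)$. The curve $\gamma_u=H\circ Q_u$ generates $(\rho-u)/(1-\varepsilon)$.

Put $\tau(J)=|Q_{u_0}(J)|$, where $u_0\equiv\varepsilon$. The function $\omega_u$ does not depend on $u$ on $[0,1]$, and it lies between $\rho_0/4$ and $\rho_0/2$ on $(1,2]$. Together with Hölder's inequality, this gives
$$|Q_u(J)|\asymp\tau(J),\qquad\tau(J)\le C|J|,\qquad|J|\le C\tau(J)^{1-1/p}\tag{8}$$
for all intervals $J$.

Apply Lemma 8 to $\tau$. Choose a power of two $M\asymp1/\varepsilon$ such that every point of $\Omega=[0,M]^m$ is within $1/4$ of $K'=MK$. Define $f_u(x)=\gamma_u(t(x/M))$ on $K'$. By (8) and Lemma 8(i),
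$$|f_u(x)-f_u(x')|\le C|x-x'|^s.\tag{9}$$
The measure $M^{-m}(f_u)_\#K'$ has density $\rho-u$.

(ii) *Extension.* Write $d(x)=\operatorname{dist}(x,K')$. Take the dyadic Whitney cubes $R$ of $\mathbb R^m\setminus K'$ and the associated partition of unity $\varphi_R$ [20, Chapter VI]. Let $2^{-j_R}$ be the side of $R$, and let $x_R$ be a point of $K'$ nearest to $R$. We recall that:

- $\operatorname{diam}R\le\operatorname{dist}(R,K')\le4\operatorname{diam}R$;
- $|\partial^\alpha\varphi_R|\le C_\alpha2^{j_R|\alpha|}$;
- only boundedly many $\varphi_{R'}$ are non-zero on $R$, and the corresponding cubes touch $R$ and satisfy $|j_{R'}-j_R|\le2$.

The cubes contained in $\Omega$ cover $\Omega\setminus K'$. They and their neighbours have $j_R\ge0$.

Let $o$ be the centre of $I^k$, and put $y_R=(1-2^{-j_Rs})f_u(x_R)+2^{-j_Rs}o$. Fix $\kappa>0$ such that $\kappa|W^j|\le2^{-js}/2$ for all $j$ and all coefficients. Define
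$$T_u=f_u\ \text{ on }K',\qquad T_u=\sum_R\varphi_R\,(y_R+\kappa W^{j_R})\ \text{ on }\Omega\setminus K'.$$
Every bracket lies in $I^k$, and hence so does $T_u$.

On a cube $R\subset\Omega$, we have $T_u=\kappa(a_R+W^{j_R})$, where
$$\kappa a_R-f_u(x_R)=\sum_{R'}\varphi_{R'}\big(y_{R'}-f_u(x_R)+\kappa(W^{j_{R'}}-W^{j_R})\big).$$
By (2) and (9), the right-hand side is smooth, with derivatives of each order $|\alpha|\ge0$ bounded by $C_\alpha2^{j_R(|\alpha|-s)}$. Thus $a_R$ satisfies (3) with a constant $A$ independent of $R,u,\varepsilon$ and of the coefficients. We choose the coefficients by Lemma 9, for this $A$ and $\eta=sk\Delta/2$.

(iii) *Smoothness.* Let $r=\lfloor s\rfloor$. The preceding bounds and (9) give
$$|T_u(x)-T_u(x')|\le C|x-x'|^s\quad(x'\in K'),\qquad|\partial^\alpha T_u(x)|\le Cd(x)^{s-|\alpha|}\quad(x\notin K',\ 1\le|\alpha|\le r).$$
By induction on the order, the derivatives of orders $1,\dots,r$ exist and vanish on $K'$.

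The same two estimates give the Hölder condition for the derivatives of order $r$ at pairs with $|x-x'|\ge d(x)/2$. For the other pairs, only boundedly many cubes, of comparable sizes, are involved. There the condition follows from (2) and
$$\sum_i\min\{2^{-i(s-r)},\,2^{i(r+1-s)}|x-x'|\}\le C|x-x'|^{s-r}.$$
Hence $T_u\in C^s(\Omega)$.

(iv) *The law on the gaps.* The measure $\nu_u=M^{-m}(T_u)_\#(\Omega\setminus K')$ has mass $\varepsilon$. By Lemma 9, a cube $R\subset\Omega$ of side $2^{-j}$ contributes to it a density at most $C2^{j(sk+\eta)}M^{-m}|R|$. This contribution is supported within $C2^{-js}$ of $f_u(x_R)$.

Fix $y$ and $j$, and put $v=C_12^{-jsk}$ with a large constant $C_1$. The ball of radius $C2^{-js}$ about $y$ meets boundedly many dyadic cubes of a comparable side. By (8), its preimage under $\gamma_u$ is therefore covered by boundedly many intervals $J$ with $\tau(J)\le v$ and $|J|\le Cv^{1-1/p}$.

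If $R$ contributes at $y$, then every point of $M^{-1}R$ lies within $C2^{-j}/M\le\varepsilon v^b$ of $t^{-1}J$ for one of these intervals. By Lemma 8(iii), the numbers $M^{-m}|R|$ of all such cubes sum to at most $C\varepsilon v^{1+\Delta}$. Consequently, $\nu_u$ has a density $\Gamma(u)$ with
$$\Gamma(u)\le C\varepsilon\sum_{j\ge0}2^{j(\eta-sk\Delta)}\le C\varepsilon.$$
Fix $\varepsilon$ so small that $\Gamma$ maps $\mathcal U$ into itself.

(v) *Fixed point.* The set $\mathcal U$ is convex, and it is compact and metrizable in the weak-* topology. Let $u_i\to u$ in this topology. The integrals of $\omega_{u_i}$ over dyadic intervals converge, so $Q_{u_i}\to Q_u$ and $T_{u_i}\to T_u$ uniformly. Thus $\nu_{u_i}\to\nu_u$ weakly. As the densities are uniformly bounded, $\Gamma(u_i)\to\Gamma(u)$ in $\mathcal U$.

By the Schauder–Tychonoff theorem, $\Gamma(u)=u$ for some $u$. The map $x\mapsto T_u(Mx)$ then generates $(\rho-u)+u=\rho$. □

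### 3.3. A Sard theorem in phase space

For a $C^1$ map $T:I^m\to\mathbb R^k$, we record each critical value together with the directions in which it is critical:
$$\Lambda(T)=\{(T(x),\theta):x\in I^m,\ \theta\in\mathbb R^k,\ DT(x)^\top\theta=0\}\subset\mathbb R^{2k}.$$

**Theorem 10.** *Let $T\in C^s(I^m,\mathbb R^k)$ with $s\ge1$. If $s>m/k$, or if $s=m/k$ is an integer, then $\Lambda(T)$ has measure zero.*

**Remark 11.** Sard's theorem [17] needs $m-k+1$ derivatives to make the critical values themselves negligible. The exponent $m/k$ in Theorem 10 cannot be lowered. For a non-integer $1<s<m/k$, the map built in Proposition 7 has $DT=0$ on $K$ and $T(K)=I^k$, so $\Lambda(T)=I^k\times\mathbb R^k$.

The proof rests on an estimate for polynomials in which the size of the coefficients plays no role.

**Lemma 12.** *For a polynomial map $P:\mathbb R^m\to\mathbb R^k$ of degree at most $r$, let*
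$$S_P=\{(y,\theta):|\theta|\le1,\text{ and }|y-P(x)|\le1,\ |DP(x)^\top\theta|\le1\text{ for some }x\in I^m\}.$$
*Then $|S_P|\le C(r,m,k)$.*

*Proof (Lemma 12).* We use three standard facts [5]:

- a semialgebraic family of non-empty sets has a semialgebraic selection;
- a semialgebraic map on a subset of $\mathbb R^{2k}$ is $C^2$ on an open set containing almost all of its domain;
- the members of a semialgebraic family have a uniformly bounded number of connected components.

Select the point $x$ in the definition of $S_P$ as a semialgebraic function of $y$, $\theta$ and the coefficients of $P$. Put $z=DP(x)^\top\theta$ and $e=y-P(x)$. The map $\Psi_P(y,\theta)=(z,x,\theta,e)$ sends $S_P$ into $[-1,1]^{2m+2k}$.

Fix $P$, and let $S'\subset S_P$ be an open set of full measure on which $\Psi_P$ is $C^2$. Since $y=P(x)+e$, we have on $S'$
$$\sum_i\theta_i\,dy_i=\sum_jz_j\,dx_j+\sum_i\theta_i\,de_i.$$
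Exterior differentiation gives
$$\sum_id\theta_i\wedge dy_i=\sum_jdz_j\wedge dx_j+\sum_id\theta_i\wedge de_i.$$
Take the $k$-th exterior power and divide by $k!$. Up to sign, the left side becomes the volume form. Hence
$$1\le\sum_\pi|\det D(\pi\circ\Psi_P)|\quad\text{on }S',\tag{10}$$
where $\pi$ runs over the coordinate projections onto $\mathbb R^{2k}$.

A point at which $\det D(\pi\circ\Psi_P)\ne0$ is isolated in its fibre. As $P$ and the value vary, the fibres form a semialgebraic family. So each fibre contains at most $N_0(r,m,k)$ such points. By the area formula, each term of (10) has integral at most $4^kN_0$ over $S'$. Integrating (10) proves the Lemma. □

*Proof (Theorem 10).* Divide $I^m$ into cubes $x_0+wI^m$. On each of them, let $P_0$ be the Taylor polynomial of degree $\lfloor s\rfloor$ of $x\mapsto T(x_0+wx)$. The remainder and its first derivative are bounded on $I^m$ by a number $\ell>0$ common to all the cubes. We can take $\ell=O(w^s)$, and $\ell=o(w^s)$ if $s$ is an integer.

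If a point of this cube gives $(y,\theta)\in\Lambda(T)$ with $|\theta|\le1$, then $(y/\ell,\theta)\in S_{P_0/\ell}$. By Lemma 12,
$$|\Lambda(T)\cap\{|\theta|\le1\}|\le Cw^{-m}\ell^k\longrightarrow0\quad\text{as }w\to0.$$
Since $\Lambda(T)$ is invariant under scaling of $\theta$, it is null. □

For a smooth map, singularities of the image measure occur only in critical directions (cf. [11, Chapter VIII]). We now exhibit a density which is singular everywhere and in every direction.

Choose non-zero $n_j\in\mathbb Z^k$ with $|n_{j+1}|\ge2|n_j|$, such that every unit vector is a limit point of the sequence $n_j/|n_j|$. Put
$$\rho_\beta(y)=1+\tfrac14\sum_{j\ge1}j^{-2}|n_j|^{-\beta}\cos(2\pi n_j\cdot y).$$
The series converges in $C^\beta$, and $\rho_\beta\in\mathcal C^\beta_+$.

**Proposition 13.** *If $s$ satisfies the assumptions of Theorem 10 and $s>\beta+1$, then $\rho_\beta$ has no generator in $C^s(I^m)$.*

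*Proof.* Suppose that $T$ is such a generator. Apply Theorem 10 to the restriction of $T$ to each face $F$ of $I^m$ of positive dimension, including $I^m$ itself. We obtain an interior point $y_0$ of $I^k$ and a unit vector $\theta_0$ such that $(y_0,\theta_0)$ lies in none of the sets $\Lambda(T|_F)$ and $y_0$ is not the image of a vertex.

Let $x\in T^{-1}(y_0)$. Looking at the face which contains $x$ in its relative interior, we find $i$ with $0<x_i<1$ and $\theta_0\cdot\partial_iT(x)\ne0$. Hence $x$ has a box-shaped neighbourhood in $I^m$, separated from the faces $x_i\in\{0,1\}$, on which $|\theta\cdot\partial_iT|\ge c$ for all $\theta$ near $\theta_0$.

Finitely many such boxes cover $T^{-1}(y_0)$. They also cover $T^{-1}(\operatorname{supp}\chi)$ for some smooth $\chi\ge0$ with $\chi(y_0)>0$, supported in the interior of $I^k$.

Split the integral $\int\chi(T(x))e^{2\pi\mathrm i\lambda\theta\cdot T(x)}dx$ by a smooth partition of unity subordinate to the boxes. In each part, fix all variables except $x_i$ and substitute $z=\theta\cdot T(x)$. The inner integral becomes $\int h(z)e^{2\pi\mathrm i\lambda z}dz$, where $h$ has bounded support and bounded $C^{s-1}(\mathbb R)$ norm, uniformly in $\theta$ and in the other variables. Such an integral is $O(\lambda^{1-s})$. Since $T$ generates $\rho_\beta$, we conclude that
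$$\Big|\int\chi(y)\rho_\beta(y)e^{2\pi\mathrm i\lambda\theta\cdot y}\,dy\Big|\le C\lambda^{1-s}\tag{11}$$
for $\lambda\ge1$ and $\theta$ near $\theta_0$.

Now take $\lambda\theta=n_j$. Every frequency of $\rho_\beta$ other than $-n_j$ is at distance at least $|n_j|/2$ from $-n_j$. As $\chi$ is smooth, the integral in (11) equals
$$\tfrac18j^{-2}|n_j|^{-\beta}\int\chi+O(|n_j|^{-s}).$$
Because $\beta<s-1$ and $|n_j|\ge2^{j-1}$, this contradicts (11) along a subsequence with $n_j/|n_j|\to\theta_0$. □

### 3.4. Unbounded densities

**Proposition 14.** *If $1\le p<\infty$ and $s>mp/(k(m+p-1))$, then some $\rho\in\mathcal L^p_+$ has no generator in $C^s(I^m)$.*

Here the obstruction is isoperimetric.

**Lemma 15.** *Let $T\in C^s(I^m,\mathbb R^k)$ with $s>0$, and let $\mu=T_\#I^m$. There is $c>0$ such that every closed ball $B$ of radius $\ell\le1$ with $\mu(4B)\le1/2$ and $\mu(B)>0$ satisfies*
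$$\mu(4B\setminus B)\ge c\min\{\mu(B),\ \ell^{1/s}\mu(B)^{1-1/m}\}.$$

*Proof (Lemma 15).* Let $y$ be the centre of $B$. Put $A=T^{-1}(B)$, $A'=T^{-1}(4B)$ and $G=A'\setminus A$.

Choose a grid of mesh $w\asymp\ell^{1/s}$ in $I^m$ so fine that the following holds. On each box $D$ consisting of one grid cube or two adjacent ones, $|T-P|\le\ell/2$ for a polynomial $P$ of degree at most $s$. We claim that
$$D\not\subset A'\quad\Longrightarrow\quad|G\cap D|\ge c|A'\cap D|.\tag{12}$$

The polynomial $h=|P-y|^2/\ell^2$ exceeds $9$ at some $x_0\in D$. It is below $4$ on $A\cap D$, and $D\cap\{4<h<9\}\subset G$. On a ray from $x_0$ within $D$, each component of $\{h<9\}$ begins at a point where $h=9$. Since $0\le h\le9$ on the component, Markov's inequality for derivatives of polynomials shows that $h>4$ on a fixed initial fraction $c_1$ of it.

In polar coordinates about $x_0$, this initial part carries at least the fraction $c_1^m$ of the measure of the component. Integrating over the rays gives $|G\cap D|\ge c_1^m|A\cap D|$, and (12) follows.

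Let $E$ be the union of the grid cubes contained in $A'$, so that $|E|\le1/2$. If $|E|\le|A|/2$, then summing (12) over the remaining cubes gives $|G|\ge c|A|$.

Otherwise, the relative isoperimetric inequality in $I^m$ provides at least $c(|A|/w^m)^{1-1/m}$ adjacent pairs of cubes of which exactly one is contained in $A'$. By (12), each pair contains a part of $G$ of measure at least $cw^m$. Every cube belongs to at most $2m$ pairs, so $|G|\ge cw|A|^{1-1/m}$. □

*Proof (Proposition 14).* Put $b=1/(ks)$. By the assumption, there is $q\in(1-1/p,1)$ with $b+(1-1/m)q<1$.

Take balls $B_j$ with geometrically decreasing radii $\ell_j$, such that the balls $4B_j$ are disjoint and lie in $I^k$. Let $\rho$ be proportional to $1+\sum_j\ell_j^{k(q-1)}\mathbf 1_{B_j}$. Then $\rho\in\mathcal L^p_+$, and the corresponding measure has $\mu(B_j)\asymp\ell_j^{kq}$ and $\mu(4B_j\setminus B_j)\asymp\ell_j^k$.

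If $\rho$ had a $C^s$ generator, Lemma 15 would give
$$\ell_j^k\ge c\min\{\ell_j^{kq},\ \ell_j^{k(b+(1-1/m)q)}\}$$
for large $j$. This is impossible, as both exponents on the right are less than $k$. □

*Proof (Theorem 3 and Corollary 4).* The lower bound for $s_m(\mathcal L^p_+)$ follows from Proposition 1 if $m=1$ or $p=1$, and from Proposition 7 otherwise. Since $\mathcal C^\beta_+\subset\mathcal L^\infty_+$, we also get $s_m(\mathcal C^\beta_+)\ge m/k$. For $m\ge k$ and $\beta>0$, Proposition 6 adds the lower bound $\beta+1$, because surplus variables can be ignored.

The upper bound for $s_m(\mathcal C^\beta_+)$ follows from Remark 2 if $m<k$, and from Proposition 13 if $m\ge k$. Its case $\beta=0$ gives $s_m(\mathcal L^\infty_+)\le m/k$. Proposition 14 covers $p<\infty$.

Finally, $m\ge rk+1$ implies $r<m/k$, so $C^r$ generators exist. If $m\le rk$, Proposition 13 applies with $s=r$; for $\mathcal L^\infty_+$, take $\beta=0$. □

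## 4. USS approximation of stochastic programs

We record what this means for the problem $\min_{\xi\in\mathcal X}\mathbb Eg(\xi,\boldsymbol X)$. Assume that $\mathcal X$ is a compact subset of a Euclidean space and that $g$ is Lipschitz in each argument, uniformly in the other.

Given a generator $T$ of the density of $\boldsymbol X$, divide $I^m$ into $\lfloor n^{1/m}\rfloor^m$ equal cubes and draw one uniform point $U_i$ from each, independently. Let $\dot\xi_n$ be a measurably chosen minimizer of the average of $g(\xi,T(U_i))$. As in [19], the expected loss $\eta(\dot\xi_n)$ is the excess of the true objective at $\dot\xi_n$ over its minimum.

**Corollary 16.** *Let the density of $\boldsymbol X$ lie in $\mathcal L^\infty_+$, and let $1\le m\le k$ and $\delta>0$. There is a continuous generator on $I^m$, independent of $g$ and $n$, for which*
$$\mathbb E\,\eta(\dot\xi_n)=O\big(n^{-(1/2+1/k)+\delta}\big).$$

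*Proof.* By Theorem 3, we can take $T\in C^s$ with $s>0$ and $1/k-\delta<s/m<1/k$. Since $s<1$, each $g(\xi,T(U_i))$ ranges over an interval of length at most $Cn^{-s/m}$. The average is unbiased. By Hoeffding's inequality, its error is sub-Gaussian at the scale $n^{-1/2-s/m}$.

Taking the maximum over an $n^{-2}$-net of $\mathcal X$ shows that the mean of the uniform error is $O(n^{-1/2-s/m}\sqrt{\log n})$. The loss is at most twice the uniform error. □

For $m=k$, this recovers the rate stated in [19, Theorem 13] for $a=0$, with the same strata but a different transform. The rate itself is familiar from sampling along the Hilbert curve [10].

## 5. Conclusion

We have found the critical smoothness of exact transforms from $I^m$ to $I^k$ for Hölder and $L^p$ densities bounded away from zero. Our generators of rough densities come from a random series and a fixed point theorem, so they are not yet practical samplers. Apart from the integer cases in Corollary 4 and the transform of Proposition 1, we have not decided whether the critical exponent is attained.
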